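# The Price of Not Knowing the Instance in Thresholding Bandits with Duels and Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Thresholding Bandit Problem with Dueling Choices (TBP-DC), a learner uses pulls and duels to find the arms whose means exceed a threshold. Let a duel cost $1$ and a pull cost $\lambda\ge1$, and let OPT be the cost of the best correct algorithm tailored to the instance at hand. We ask how close one algorithm can come to OPT on all instances, and we answer up to logarithmic factors. For general preference matrices the best possible guarantee is $\mathrm{OPT}^{3/2}+\mathrm{OPT}^2/\lambda$. If duels follow a utility model such as Bradley–Terry–Luce, it is $\mathrm{OPT}^{3/2}$. If the utilities are the mean rewards, it is OPT. A single algorithm, Sieve-Certify (SC), attains all three rates without knowing which model holds.

## 1 Introduction

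Xu, Chen, Singh and Dubrawski (2020) introduced TBP-DC by adding pairwise comparisons to the thresholding bandit of Locatelli et al. (2016). One assumption connects the two kinds of feedback: every arm above the threshold has a higher Borda score than every arm below it. An arm can therefore be labeled in two ways. We can pull it, or we can use duels to place its score beyond that of an *anchor*, an arm already labeled by pulls.

The cheapest mixture of the two depends on the instance. With pulls alone, not knowing the instance costs only a logarithmic factor (Chen et al., 2014). The same holds for Borda ranking with duels alone (Heckel et al., 2019). Does it still hold when both are available? The known results for TBP-DC do not say. The pull bound for the Rank-Search algorithm of Xu et al. includes the arm closest to the threshold, even when a few duels would settle that arm. It is therefore not bounded by any function of the optimal cost.

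The difficulty lies in finding anchors. A good anchor must be both cheap to label and close to the class boundary in score. The obvious search measures every arm to high precision, which can square the cost. We instead view each arm as a point in the plane, with its mean and score as coordinates, and use two observations. First, under a utility model even a tailored algorithm cannot single out an arm from a crowd of nearby points, so crowds can be subsampled. Second, at precision $\epsilon$ the remaining candidates lie along three lines, so they occupy only $O(1/\epsilon)$ cells of an $\epsilon$-grid. Together these give the exponent $3/2$.

**Our contributions.** Write $T=\mathrm{OPT}$. For Gaussian rewards and win probabilities bounded away from $0$ and $1$, the best guarantees that one algorithm can give are as follows, up to logarithmic factors.

| Duels | Best possible guarantee |
|---|---|
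| General preference matrix | $T^{3/2}+T^2/\lambda$ |
| Utility model | $T^{3/2}$ |
| Utilities within $\eta\le1$ of the means, $\eta\gg\sqrt{\lambda/T}$ | $\eta T^{3/2}$ |
| Utilities within $\eta$ of the means, $\eta\ll\sqrt{\lambda/T}$ | $T$ |

Section 3 presents SC, which attains every row, and Section 4 discusses special cases. Section 5 gives an instance-wise lower bound, which can be nearly the square of the arm-wise bound of Xu et al. It then shows that no row can be improved.

**Related Works.** Our benchmark is the order-oblivious one that Chen and Li (2016) proposed for best-arm identification. For that problem one algorithm matches it up to a constant factor and a two-arm term (Aronow et al., 2026; Yao et al., 2026). Grossman et al. (2020) study a similar benchmark for decision trees. Chen et al. (2017) find a tight polynomial competitive ratio for top-$k$ ranking from passively collected comparisons.

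Rewards and duels have also been combined for regret minimization (Wang et al., 2025), for generalized linear best-arm identification as $\delta\to0$ (Zeng et al., 2026), and for Bayesian top-$k$ selection (Goldberger and Rudi, 2026). Saad et al. (2026) exhibit a trade-off between exploration and certification for Condorcet winners. We know of no earlier study of the present question for TBP-DC.

Several of our tools are borrowed. Binary search on an imperfectly sorted list is from Xu et al., and the separation of search from verification is from Karnin (2016). Subsampling arms to find a good one appears in Katz-Samuels and Jamieson (2020). Our lower bounds shift rows of the preference matrix as in Heckel et al. (2019), and exchange two arms as in Simchowitz et al. (2017).

## 2 Problem Setup

There are $K\ge2$ arms with means $\mu_i$, a preference matrix $M$ with $M_{ij}+M_{ji}=1$, and a known threshold $\tau$. Arms in $S_\tau=\{i:\mu_i>\tau\}$ are *positive*, and the others are *negative*.

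**Modes of interactions.** A pull of arm $i$ costs $\lambda\ge1$ and returns an independent $\mathcal N(\mu_i,1)$ reward. A duel of $i$ with $j\neq i$ costs $1$, and $i$ wins it independently with probability $M_{ij}$. The Borda score is $p_i=\frac1{K-1}\sum_{j\ne i}M_{ij}$.

We call $(M,\mu)$ an *instance* if $0<|\mu_i-\tau|\le1$ for all $i$, and $p_i>p_j$ whenever $i$ is positive and $j$ is negative. Either class may be empty. Let $i_u$ be a positive arm of least score and $i_l$ a negative arm of greatest score.

**The fixed-confidence setting.** An algorithm is *$\delta$-correct* if on every instance it stops and outputs $S_\tau$ with probability at least $1-\delta$. We take $\delta\le0.1$.

**Models for duels.** Fix constants $\rho\in(0,1/4]$ and $L\ge5$. An instance is *bounded* if all $M_{ij}\in[\rho,1-\rho]$. A bounded instance is a *utility instance* if
$$M_{ij}=\tfrac12+\sigma(u_i-u_j),$$
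where $\sigma$ is odd and $1/L\le\sigma'\le L$ on an interval containing all differences $u_i-u_j$. This covers the linear, Bradley–Terry–Luce (BTL) and Thurstone models with bounded utilities. The instance has *mismatch at most $\eta$* if $|u_i-\mu_i|\le\eta$ for all $i$.

Implied constants depend only on $\rho$ and $L$, and $\tilde O(f)$ means $O(f\log^{O(1)}(2+f))$.

### 2.1 Problem Complexity

**The benchmark.** For a uniformly random relabeling $\pi$ of the arms, let
$$\mathrm{OPT}(I)=\inf_{\mathcal A\ 0.1\text{-correct}}\mathbb E[\text{cost of }\mathcal A\text{ on }\pi I].$$
The competitor may be designed for $I$, but it does not know which arm is which, and it must be correct on all instances. OPT is finite because pulls alone solve the problem.

**Verification complexity.** Put $x_i=(\mu_i-\tau)/\sqrt\lambda$. Given two cut points $\theta=(\theta^-,\theta^+)$, possibly infinite, define
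$$h_i=\begin{cases}\max\{x_i,\ p_i-\theta^+\}&i\in S_\tau,\\ \max\{-x_i,\ \theta^--p_i\}&i\notin S_\tau,\end{cases}\qquad V(\theta)=\sum_i h_i^{-2}.$$
This measures the cost of labeling all arms, given a positive anchor with score below $\theta^+$ and a negative anchor with score above $\theta^-$.

**Search complexity.** The quality of arm $k$ as an anchor is
$$g_k=\begin{cases}\min\{x_k,\ \theta^+-p_k\}&k\in S_\tau,\\ \min\{-x_k,\ p_k-\theta^-\}&k\notin S_\tau.\end{cases}$$
Let $d(i,k)=\max\{|x_i-x_k|,|p_i-p_k|\}$. For $g_k>0$ set
$$F_k=\sum_i\max\{g_k,d(i,k)\}^{-2}.$$
This is large when many arms resemble $k$.

## 3 The Sieve-Certify (SC) Algorithm

### 3.1 Algorithm Description

To *measure* arm $i$ at scale $\epsilon\le1$ with parameter $\ell\ge1$, we duel it $\lceil2\ell/\epsilon^2\rceil$ times against uniformly random other arms. Its win rate is $\hat p_i$. If $\epsilon<\lambda^{-1/2}$, we also pull it $\lceil2\ell/(\lambda\epsilon^2)\rceil$ times and form the empirical estimate $\hat x_i$ of $x_i$. Otherwise we set $\hat x_i=0$. Every measurement uses fresh samples.

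A measurement costs between $1$ and $6\ell/\epsilon^2$. Call it *accurate* if both estimates are within $\epsilon$ of the truth. By the Gaussian and Hoeffding tail bounds, it is inaccurate with probability at most $4e^{-\ell}$.

**Algorithm 1: Sieve-Certify.** In round $r=1,2,\dots$, run the following *trial* for every choice of $1/\gamma,B,B'\in\{1,2,4,\dots,2^r\}$.

1. Run Sieve$(\gamma,B,B')$ with $\ell=r+4$ to get arms $a,b$. If its cost would exceed $2^r$, stop it and take arbitrary $a,b$.
2. Run Certify$(a,b,\gamma)$ with $\ell=4r+\log(4/\delta)$, stopping it if its cost would exceed $2^r$. If it finishes, output its labels and halt.

**Algorithm 2: Sieve$(\gamma,B,B')$.** Draw independent priorities $\xi_i\sim\mathrm{Exp}(1)$. Set $W=[K]$, $\alpha=+\infty$ and $\beta=-\infty$, and let $a,b$ be arbitrary. Make the following pass for $\epsilon=1,\frac12,\dots,\gamma$, and then return $a,b$.

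1. Clear all marks and measure each $i\in W$ at scale $\epsilon$. Mark it $+$ if $\hat x_i>3\epsilon$, and $-$ if $\hat x_i<-3\epsilon$.
2. Sort $W$ by increasing $\hat p_i$ and run a binary search. A probe measures its arm at scale $\gamma$ and applies the marking rule at that scale, without overwriting $\hat x_i,\hat p_i$. Move left on $+$ and right on $-$. Abandon the binary search if a probe gives no mark.
3. For each $i$ marked $+$ with $\hat p_i+\epsilon<\alpha$, set $(a,\alpha)=(i,\hat p_i+\epsilon)$. For each $i$ marked $-$ with $\hat p_i-\epsilon>\beta$, set $(b,\beta)=(i,\hat p_i-\epsilon)$.
4. Delete from $W$ every arm with $\hat p_i-\epsilon>\alpha$ or $\hat p_i+\epsilon<\beta$. Split the rest into $W^+=\{\hat x_i>3\epsilon\}$, $W^-=\{\hat x_i<-3\epsilon\}$ and the remainder $W^0$.
5. Place the points $(\hat x_i,\hat p_i)$, $i\in W$, on a grid of side $\epsilon$. In each cell keep the $\lceil B\epsilon^2\rceil$ arms with smallest $\xi_i$, or all arms if there are fewer. Also keep all of $W^+$ if $|W^+|\le B'$, and likewise for $W^-$. Delete the other arms.

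**Algorithm 3: Certify$(a,b,\gamma)$.**

1. Measure $a$ and $b$ at scale $\gamma$. Set $\alpha=\hat p_a+\gamma$ if $\hat x_a>\gamma$, and $\alpha=+\infty$ otherwise. Set $\beta=\hat p_b-\gamma$ if $\hat x_b<-\gamma$, and $\beta=-\infty$ otherwise.
2. Measure each arm $i$ at scales $\epsilon=1,\frac12,\dots$ until it is labeled. Label it positive if $\hat x_i>\epsilon$ or $\hat p_i-\epsilon\ge\alpha$. Otherwise label it negative if $\hat x_i<-\epsilon$ or $\hat p_i+\epsilon\le\beta$.

### 3.2 Theoretical Analysis

**Theorem 1.** *SC is $\delta$-correct. On a bounded instance $I$ with $T=\mathrm{OPT}(I)$, its expected cost is*
$$\tilde O\big(T\log(1/\delta)+TR\big),$$
*where we may take:*

1. *$R=\min\{K,\ \sqrt T+T/\lambda\}$ in general;*
2. *$R=\sqrt T$ for a utility instance;*
3. *$R=1+\eta\sqrt T$ for a utility instance with mismatch at most $\eta$, and $R=1$ if also $\eta^2T\le c\lambda$, for a constant $c>0$.*

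**Remark.** SC does not use $T$, $\eta$, $\rho$, $L$ or the link function. The polynomial overhead is additive in the confidence term, since $R$ does not multiply $\log(1/\delta)$.

## 4 Implications of Upper Bounds in Special Cases

Xu et al. pay particular attention to duels that are a link function of the difference in means. This is the case $\eta=0$.

**Corollary 2.** *On utility instances with $u=\mu$, SC has expected cost $\tilde O(\mathrm{OPT}\log(1/\delta))$, uniformly in $\lambda$.*

No margin condition on the means is needed. Two examples show what changes when utilities and means differ. In both, $\lambda=1$ and the link is linear.

**Example 1 (hidden boundary).** The scores are spaced $\Theta(1/K)$ apart. The two arms at the class boundary have means at distance $\Theta(1/K)$ from $\tau$, and all other means are much closer to $\tau$. A tailored algorithm knows the two boundary scores and pays $\tilde O(K^2)$. An algorithm that does not know them must try $\Omega(K)$ positions at cost $\Omega(K^2)$ each (Theorem 4). SC pays $\tilde O(K^3)$.

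**Example 2 (hidden anchor).** Arms $0,1,\dots,n$ are all positive, with $x_0=1/n$ and $x_i=1$ for $i\ge1$. All scores are equal except that of arm $1$, which is lower by $\Theta(n^{-1/2})$. The sum of the arm-wise lower bounds of Xu et al. is $O(n)$, but $\mathrm{OPT}=\Omega(n^2/\log n)$. Here the search is expensive even for the competitor, and our analysis must be able to detect this.

## 5 Lower Bounds

### 5.1 An Instance-Wise Lower Bound

The next theorem says that an instance can be solved cheaply only if it has anchors that are both useful and easy to find.

**Theorem 3.** *Let $I$ be bounded and $T=\mathrm{OPT}(I)$. There are cut points $\theta^-\in[-\infty,\infty)$ and $\theta^+\in(-\infty,\infty]$, and a power of two $\gamma\le1$ with $\gamma=\Theta(T^{-1/2})$, such that the following hold. Here $\mathcal C^+$ and $\mathcal C^-$ are the sets of positive and negative arms with $g_k\ge8\gamma$.*

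*(a) $K=O(T)$ and $V(\theta)=O(T)$.*

*(b) $i_u\in\mathcal C^+$ and $i_l\in\mathcal C^-$, whenever these arms exist.*

*(c) If $I$ is a utility instance and $\theta^+$ is finite, then*
$$\sum_{k\in\mathcal C^+}\frac1{F_k}=\Omega\Big(\frac1{T\log K}\Big).$$
*The same holds for $\mathcal C^-$ if $\theta^-$ is finite.*

At constant confidence, the summed arm-wise bound of Xu et al. has order $V(p_{i_l},p_{i_u})$. Parts (a) and (b) recover it, and part (c) adds the cost of search.

### 5.2 Optimality of SC

**Theorem 4.** *Fix $\lambda\ge1$ and any $0.1$-correct algorithm.*

*(a) For every $\eta\in(0,1]$ and $T\ge16\lambda/\eta^2$, there is a utility instance with mismatch at most $\eta$ and $\mathrm{OPT}=\tilde O(T)$ on which the algorithm has expected cost $\Omega(\eta T^{3/2})$. The link may be taken to be linear, BTL or Thurstone.*

*(b) For every $T\ge\lambda$, there is a bounded instance with $\mathrm{OPT}=\tilde O(T)$ on which the algorithm has expected cost $\Omega(T^2/\lambda)$.*

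Part (a) matches the second and third rows of the table. With $\eta=1$ and part (b), it also matches the first. The last row cannot be improved by the definition of OPT.

Up to logarithmic factors, the optimal ratio to OPT jumps from $1$ to $\sqrt\lambda$ when $\eta$ passes $\sqrt{\lambda/T}$. This is the precision to which a budget of $T$ can estimate a single mean.

## 6 Conclusion

Pulls and duels are each easy to use adaptively, but their combination carries a polynomial price for not knowing the instance. For fixed $\lambda$, the optimal exponent is $2$ in general, $3/2$ under a utility model, and $1$ when utilities equal means. The logarithmic factors have not been optimized, and SC has not been tested experimentally. The exponent under strong stochastic transitivity alone remains open.

## Appendix A: Proofs

The map $(M,\mu)\mapsto(M^\top,2\tau-\mu)$ exchanges the two classes, so we usually argue only for positive arms.

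In a utility instance with $u_i\ge u_k$, each term of $(K-1)(p_i-p_k)=\sum_{j=1}^K(M_{ij}-M_{kj})$ lies between $(u_i-u_k)/L$ and $L(u_i-u_k)$. Hence
$$\frac{u_i-u_k}{L}\le p_i-p_k\le2L(u_i-u_k),\qquad |M_{ij}-M_{kj}|\le L^2|p_i-p_k|\quad\text{for all }j.\tag{1}$$

### A.1 Proof of Theorem 1

This proof uses Theorem 3, which is proved independently in A.2.

Call $(a,b)$ *good* for $(\theta,\gamma)$ if both of the following hold:

- Either $\theta^+=\infty$, or $x_a>2\gamma$ and $p_a\le\theta^+-2\gamma$.
- Either $\theta^-=-\infty$, or $x_b<-2\gamma$ and $p_b\ge\theta^-+2\gamma$.

**Lemma 5.** *If its measurements are accurate, Certify labels every arm correctly. If also $(a,b)$ is good, it costs $O(\ell(\gamma^{-2}+K+V(\theta)))$.*

*Proof.* If $\hat x_i>\epsilon$, then $x_i>0$. If $\hat p_i-\epsilon\ge\alpha$, then $a$ is positive and $p_i\ge\alpha\ge p_a$, so $i$ is positive.

A good pair gives $\alpha\le\theta^+$, so a positive arm is labeled as soon as $2\epsilon<h_i$. Its costs form a geometric series with sum $O(\ell(1+h_i^{-2}))$. ∎

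The next lemma also applies when Sieve is replaced by another search procedure, as in A.3. A measurement may then be any test that costs at least $1$ and fails with probability at most $4e^{-\ell}$.

**Lemma 6.** *Consider Algorithm 1 with arbitrary search procedures. Suppose round $r$ has at most $(r+1)^3$ trials, and some fixed trial occurs in all large rounds. Then the algorithm is $\delta$-correct.*

*Suppose further that $Q_1,Q_2\ge1$ and that some trial occurs in every round with $2^r\ge Q_1$. Assume that, outside an event of probability at most $1/8$ in its internal randomness, accurate measurements make its search cost at most $\ell Q_1$ and its Certify call at most $\ell Q_2$. Then the expected total cost is $\tilde O(Q)$, where $Q=Q_1+Q_2\log(1/\delta)$.*

*Proof.* A call in round $r$ makes at most $2^r$ measurements. By Lemma 5, the probability of a wrong output is at most
$$\delta\sum_{r\ge1}(r+1)^32^re^{-4r}\le\delta\sum_{r\ge1}(16/e^4)^r<\delta.$$
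Every pair is good for $\theta=(-\infty,\infty)$. So the fixed trial finishes with probability tending to one, and the algorithm stops almost surely.

For the second claim, there is $r_0$ with $2^{r_0}=O(Q\log Q)$ such that, for $r\ge r_0$, the trial occurs and both cost bounds are at most $2^r$. In such a round it fails to finish with conditional probability at most
$$\tfrac18+2^r\cdot4e^{-r-4}+2^r\delta e^{-4r}<\tfrac14.$$
Round $r$ costs at most $(r+1)^32^{r+1}$, so the expected total is $O(r_0^32^{r_0})$. ∎

From now on, take $\theta$ and $\gamma$ from Theorem 3. Let $m=1+\log_2(1/\gamma)$ be the number of passes, and suppose that all measurements are accurate.

**Lemma 7.** *Suppose $\theta^+$ is finite and $k\in\mathcal C^+$. If Step 5 does not delete $k$ in any pass with $\epsilon\ge g_k/4$, then the returned arm $a$ satisfies the first condition of goodness.*

*Proof.* Every arm marked $+$ has $x_i>2\gamma$. So whenever $\alpha$ is finite, $x_a>2\gamma$ and $p_a\le\alpha$. Since $\alpha$ never increases, it suffices to show that $\alpha\le\theta^+-2\gamma$ at some time.

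Whenever $\beta$ is finite, $b$ is negative and $\beta\le p_b<p_k$. Thus Step 4 can delete $k$ only if $\alpha<\hat p_k-\epsilon\le p_k\le\theta^+-8\gamma$, and then we are done.

Otherwise $k$ is measured in the first pass with $\epsilon<g_k/4$. This pass exists because its scale is at least $g_k/8\ge\gamma$. In it $\hat x_k\ge g_k-\epsilon>3\epsilon$, so $k$ is marked $+$. Step 3 then gives
$$\alpha\le p_k+2\epsilon\le\theta^+-g_k/2\le\theta^+-4\gamma.\qquad∎$$

**Lemma 8.** *After Step 4 of any pass, $W$ occupies at most $\kappa$ grid cells, where $\kappa=O(1/\gamma)$. For a utility instance with mismatch at most $\eta$, we may take $\kappa=O(1)$ if $\eta\le\gamma\sqrt\lambda$, and $\kappa=O(\eta/\gamma)$ otherwise.*

*Proof.* Steps 3 and 4 give $|\hat p_i-\alpha|\le\epsilon$ on $W^+$ and $|\hat p_i-\beta|\le\epsilon$ on $W^-$. On $W^0$ we have $|\hat x_i|\le3\epsilon$. All points lie in $[-2,2]\times[0,1]$, so these three strips meet $O(1/\epsilon)$ cells.

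Now assume mismatch at most $\eta$. Two arms of $W^+$ have scores within $4\epsilon$, so by (1) their means are within $4L\epsilon+2\eta$. Hence $W^+$ occupies $O(1+\eta/(\epsilon\sqrt\lambda))$ cells, and so does $W^-$. Two arms of $W^0$ have means within $8\epsilon\sqrt\lambda$, so by (1) $W^0$ occupies $O(\sqrt\lambda+\eta/\epsilon)$ cells. If $\eta>\gamma\sqrt\lambda$, all these counts are $O(\eta/\gamma)$.

If $\eta\le\gamma\sqrt\lambda$, the counts for $W^\pm$ are $O(1)$. Every positive arm has $u_i\ge u_{i_u}$, so Theorem 3(b) gives
$$x_i\ge x_{i_u}-2\eta/\sqrt\lambda\ge6\gamma.$$
Likewise every negative arm has $x_i\le-6\gamma$. So each probe gives a mark, and the binary search finishes.

It ends at a position in the sorted list whose left neighbor, if any, is marked $-$ and whose right neighbor, if any, is marked $+$. After Steps 3 and 4, every remaining arm has an estimated score within $2\epsilon$ of that of one of these neighbors. Thus $W^0$ also occupies $O(1)$ cells. ∎

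**Cost of Sieve.** If $B\ge\gamma^{-2}$, at most $2\kappa B\epsilon^2+2B'$ arms survive the pass at scale $\epsilon$. They are next measured at scale $\epsilon/2$. Each pass also makes $O(\log K)$ probes. Since $|W|\le K$ always, Sieve costs at most a constant times
$$\ell m\cdot\min\big\{K\gamma^{-2},\ \ K+\kappa B+(B'+\log K)\gamma^{-2}\big\}.\tag{2}$$

**Part 1.** Take the smallest powers of two with
$$B\ge\max\{\gamma^{-2},25V(\theta)\},\qquad B'\ge\max\{1,16V(\theta)/\lambda\}.$$
We show that Step 5 never deletes $k=i_u$. By Theorem 3(b), $\theta^+\ge p_{i_u}$, and $\theta^-\le p_{i_l}<p_{i_u}$ if there are negative arms. So for every arm $j$,
$$h_j\le\max\{|x_j|,|p_j-p_k|\}.$$

Suppose $k\in W^0$. Every arm $j$ in its cell has $|x_j|\le5\epsilon$ and $|p_j-p_k|\le3\epsilon$, so $h_j\le5\epsilon$. There are at most $25\epsilon^2V(\theta)\le B\epsilon^2$ such arms, and $k$ is kept.

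Suppose $k\in W^+$. Then $\hat x_k\neq0$, so $\epsilon<\lambda^{-1/2}$. Every $j\in W^+$ has $|x_j|\le\lambda^{-1/2}$ and $|p_j-p_k|\le4\epsilon$, so $h_j\le4\lambda^{-1/2}$. Hence $|W^+|\le16V(\theta)/\lambda\le B'$, and $k$ is kept.

Accuracy excludes $k\in W^-$. If there are no positive arms, the construction in A.2 has $\theta^+=\infty$ and nothing is required. By Lemma 7 and symmetry, Sieve returns a good pair.

Theorem 3(a) gives $B=O(T)$ and $B'=O(1+T/\lambda)$. By (2) and Lemmas 5 and 8, Lemma 6 applies with
$$Q_1=\tilde O(\min\{KT,\ T^{3/2}+T^2/\lambda\}),\qquad Q_2=O(T).$$

**Parts 2 and 3.** By Theorem 3(c), there is $G=O(T\log K)$ with $\sum_{k\in\mathcal C^\pm}1/F_k\ge1/G$ on each side whose cut point is finite. Take $B'=1$, and let $B$ be the smallest power of two that is at least $\max\{\gamma^{-2},256mG\}$. Then $B=\tilde O(T)$.

Suppose $\theta^+$ is finite. Let $k$ minimize $\xi_kF_k$ over $\mathcal C^+$, and let $Z$ be the minimum. Then $Z$ is exponential with rate $\sum_{j\in\mathcal C^+}1/F_j$, so $\mathbb EZ\le G$.

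For $\epsilon\ge g_k/4$, each arm with $d(i,k)\le3\epsilon$ contributes at least $(4\epsilon)^{-2}$ to $F_k$. So there are at most $16\epsilon^2F_k$ such arms. Let $X_\epsilon$ count those with $\xi_i<\xi_k$, and put $X_\epsilon=0$ when $\epsilon<g_k/4$.

Given $k$ and $\xi_k$, every other priority is an exponential variable, possibly conditioned to exceed some value. It is therefore below $\xi_k$ with probability at most $\xi_k$. This gives
$$\mathbb EX_\epsilon\le16\epsilon^2\,\mathbb EZ\le16\epsilon^2G.$$
By Markov's inequality and a union bound, $X_\epsilon<B\epsilon^2$ holds at all $m$ scales except with probability $16mG/B\le1/16$. This event depends only on the priorities.

Every arm in the cell of $k$ has $d(i,k)\le3\epsilon$. So on this event Step 5 keeps $k$ whenever $\epsilon\ge g_k/4$. By Lemma 7 and symmetry, the returned pair is good outside an event of probability at most $1/8$.

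Lemma 6 now applies with $Q_1=\tilde O(\kappa T)$ and $Q_2=O(T)$. Lemma 8 and $\gamma=\Theta(T^{-1/2})$ give the stated values of $R$. ∎

### A.2 Proof of Theorem 3

**Change of measure.** Let $N_i$ be the total cost of the queries involving arm $i$, so that $\sum_iN_i$ is at most twice the total cost. We include the algorithm's randomness in the initial $\sigma$-field. Its next query is then determined by the past.

For weights $w_i\ge0$, say that $(M',\mu')$ is *$w$-close* to $(M,\mu)$ if, for all $i,j$,
$$|\mu_i-\mu_i'|\le\sqrt\lambda\,w_i,\qquad |M_{ij}-M'_{ij}|\le w_i+w_j,\qquad M'_{ij}\in[\rho/2,1-\rho/2].$$
Neither pair need be an instance. Write $P,P'$ for the two laws, and set
$$J=\sum_iw_i^2N_i,\qquad A=4/\rho^2,\qquad J_0=\rho^2/40.$$

**Lemma 9.** *Let $\chi$ be a stopping time. Let $E$ be an event determined at time $\chi$, on which $\chi<\infty$ and $J\le z$ at time $\chi$. Then for $q>1$,*
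$$P(E)\le e^{Aqz}P'(E)^{1-1/q}.$$

*Proof.* Let $Y$ be the likelihood ratio of one observation under $P$ against $P'$, and let $\Delta J$ be the increase in $J$. For a pull of $i$,
$$\mathbb E'Y^q=e^{q(q-1)(\mu_i-\mu'_i)^2/2}\le e^{Aq^2\Delta J}.$$
For a duel of $i$ with $j$, the variable $Y-1$ has mean zero under $P'$ and absolute value at most $2(w_i+w_j)/\rho$. Hoeffding's lemma gives
$$\mathbb E'Y^q\le\mathbb E'e^{q(Y-1)}\le e^{2q^2(w_i+w_j)^2/\rho^2}\le e^{Aq^2\Delta J}.$$
So if $\Lambda$ is the running likelihood ratio, $\Lambda^qe^{-Aq^2J}$ is a nonnegative $P'$-supermartingale. Hence $\mathbb E'[\Lambda_\chi^q1_E]\le e^{Aq^2z}$. Apply Hölder's inequality to $P(E)=\mathbb E'[\Lambda_\chi1_E]$. ∎

Taking $q=2$ and $z=J_0$ gives
$$P(E)\le e^{0.2}\sqrt{P'(E)}.\tag{3}$$
Suppose both pairs are instances with different positive sets, and the algorithm is $0.1$-correct. Let $E$ be the event that it stops with the answer for $(M,\mu)$ and with $J\le J_0$. Then $P'(E)\le0.1$, so $P(E)<0.4$. The final value of $J$ therefore satisfies
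$$P(J>J_0)\ge\tfrac12.\tag{4}$$

To *flip* arm $i$ is to replace $\mu_i$ by $2\tau-\mu_i$. To *shift* $M$ by a vector $v$ is to add $\frac{K-1}K(v_i-v_j)$ to each $M_{ij}$. This changes the scores to $p_i+v_i$, up to a common additive constant that we ignore.

Fix a $0.1$-correct algorithm whose average cost over relabelings of $I$ is at most $2T$. Make it symmetric by relabeling the arms at random before it starts. On $I$ its expected cost is then at most $2T$, and $\sum_i\mathbb EN_i\le4T$.

**Step 1: $K=O(T)$.** A $0.1$-correct algorithm outputs $S_\tau$ without making any query with probability at most $0.1$. So $T\ge0.8$, and we may assume that $K$ exceeds a large constant.

Suppose $K\ge40T$. Then some arm $j$, say a positive one, has $\mathbb EN_j\le0.1$. Let $E$ be the event that the output is $S_\tau$, that $N_j=0$, and that the cost is at most $K$. By Markov's inequality, $P(E)\ge0.75$.

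Form $I'$ by adding $(M_{ij}-M_{lj})/(K-1)$ to $M_{il}$ for all $i,l\ne j$. For large $K$ it is $w$-close to $I$ with all $w_i=1/(K-1)$, and $J\le2K/(K-1)^2\le J_0$ on $E$.

Form $I''$ from $I'$ by flipping $j$ and letting it lose every duel. Arm $j$ now has strictly the lowest score. For $i\ne j$,
$$(K-1)p_i''=(K-1)p_i+1-\frac1{K-1}\sum_{l\ne j}M_{lj}.$$
The other scores have thus moved by a common amount, so $I''$ is an instance with a different answer. Arm $j$ is not queried on $E$, so $P'(E)=P''(E)\le0.1$. This contradicts (3).

**Step 2: the cut points.** Define $s_i>0$ by
$$s_i^2=\frac{J_0}{16(1+\mathbb EN_i)}.$$
Then $s_i\le\rho/8$. Let $\theta^+$ be the minimum of $p_j-s_j$ over positive arms with $x_j\le s_j$, or $+\infty$ if there are none. Define $\theta^-$ symmetrically. Then $h_i\ge s_i$ for every arm, so
$$V(\theta)\le16(K+4T)/J_0=O(T).$$
This proves (a).

**Step 3: the algorithm must examine anchors.** Suppose $\theta^+$ is finite and is attained by $j$. Let $\mathcal P$ be the set of positive arms with $p_k<\theta^+$, and note that $j\notin\mathcal P$. Modify $I$ as follows:

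- Flip $j$ and set $v_j=-2s_j$.
- For $k\in\mathcal P$ with $\theta^+-p_k\le\min\{x_k,\rho/4\}$, set $v_k=\theta^+-p_k$, which equals $g_k$.
- Flip every other $k\in\mathcal P$. These arms have $g_k\ge\min\{x_k,\rho/4\}\ge\rho x_k/4$.

Set the remaining coordinates of $v$ to zero and shift $M$ by $v$.

Every flipped arm now has score below $\theta^+$. Every arm that stays positive has score at least $\theta^+$ and at least its old score. The scores of the originally negative arms are unchanged. So the result is an instance, and its answer differs from that of $I$.

Matrix entries move by at most $\rho/2$. The new instance is $w$-close to $I$ with $w_j=2s_j$, with $w_k=8g_k/\rho$ on $\mathcal P$, and with zero weights elsewhere. Put $y_k=\mathbb E\min\{1,g_k^2N_k\}$. By (4),
$$\frac{J_0}2\le\mathbb E\min\{1,J\}\le4s_j^2\,\mathbb EN_j+\frac{64}{\rho^2}\sum_{k\in\mathcal P}y_k.$$
The first term on the right is at most $J_0/4$. Hence $\sum_{k\in\mathcal P}y_k\ge c_0$, where $c_0=J_0\rho^2/256$.

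Let $\gamma$ be the largest power of two with
$$(8\gamma)^2\le\min\Big\{\frac{c_0}{8T},\ \frac{J_0}{16(1+2T)}\Big\}.$$
Then $\gamma=\Theta(T^{-1/2})$, and $s_i\ge8\gamma$ for all $i$. Arms of $\mathcal P$ with $g_k<8\gamma$ contribute at most $4T(8\gamma)^2\le c_0/2$ to the sum. Therefore
$$\sum_{k\in\mathcal C^+}y_k\ge c_0/2.\tag{5}$$
In particular $\mathcal C^+$ is nonempty, so $\theta^+-p_{i_u}\ge8\gamma$. This inequality is trivial when $\theta^+=\infty$. In both cases $x_{i_u}=h_{i_u}\ge s_{i_u}\ge8\gamma$, which proves (b).

**Step 4: examining an arm requires examining similar arms.** Let $I$ be a utility instance, and set $q=2+\log(4K/c_0)$. For $k\in\mathcal C^+$ and any arm $i$, put
$$t_{ik}=\frac1{2AqL^4\max\{g_k,d(i,k)\}^2}.$$
We claim that for $0\le t\le t_{ik}$,
$$P(N_k>t)\le9P(N_i>t)+\frac{c_0}{4K}.\tag{6}$$

This is trivial for $i=k$. Otherwise let $I'$ be $I$ with arms $i$ and $k$ exchanged. By (1) it is $w$-close to $I$, with $w_i=w_k=L^2d(i,k)$ and zero weights elsewhere. For the entry $(i,k)$ itself, use $|M_{ik}-M_{ki}|=2|M_{ik}-M_{kk}|$.

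Stop just before the first query that would make $\max\{N_i,N_k\}>t$. Let $E_i$ be the event that this query exists and takes $N_i$ above $t$, and define $E_k$ likewise. At the stopping time $J\le2tL^4d(i,k)^2\le1/(Aq)$. Symmetry of the algorithm gives $P'(E_k)=P(E_i)$.

By Lemma 9 and the inequality $y^{1-1/q}\le ey+e^{1-q}$ on $[0,1]$,
$$P(E_k)\le e\,P(E_i)^{1-1/q}\le e^2P(E_i)+\frac{c_0}{4K}.$$
Since $\{N_k>t\}\subseteq E_k\cup E_i$ and $E_i\subseteq\{N_i>t\}$, the claim follows.

Now average (6) over $t\in[0,t_{ik}]$. Because $t_{ik}\le g_k^{-2}$,
$$y_k\le\mathbb E\min\{1,N_k/t_{ik}\}\le\frac{9\,\mathbb EN_i}{t_{ik}}+\frac{c_0}{4K}.$$
Multiply by $t_{ik}$ and sum over $i$. Using $\sum_it_{ik}=F_k/(2AqL^4)$, we get
$$y_k-\frac{c_0}{4K}\le\frac{72AqL^4T}{F_k}.$$
Summing over $k\in\mathcal C^+$ and applying (5) gives
$$\sum_{k\in\mathcal C^+}\frac1{F_k}\ge\frac{c_0}{288AqL^4T}.$$
This proves (c). ∎

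### A.3 Proof of Theorem 4

**Lemma 10.** *Let $G_1,\dots,G_n$ be disjoint sets of arms, and let $\omega>0$. Let $w^k$ equal $\omega$ on $G_k$ and $\omega/\sqrt n$ elsewhere. Suppose there are instances $I_1,\dots,I_n$ and a pair $I_0$ with the following property. For each $k$, both $I_0$ and some instance whose answer differs from that of $I_k$ are $w^k$-close to $I_k$. Then every $0.1$-correct algorithm has expected cost $\Omega(n/\omega^2)$ on some $I_k$.*

*Proof.* Put $t=J_0/(2\omega^2)$ and $C=nt/200$. Let $D_k$ be the event that $\sum_{i\in G_k}N_i$ exceeds $t$ while the total cost is still at most $C$. At most $2C/t=n/100$ of these events occur in any run. So $P_{I_0}(D_k)\le0.01$ for some $k$.

As long as $\sum_{i\in G_k}N_i\le t$ and the cost is at most $C$,
$$J\le\omega^2t+2C\omega^2/n<J_0.$$
The event $D_k$ is determined just before the query that causes it. Hence (3) gives $P_{I_k}(D_k)<0.13$.

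By (4), $P_{I_k}(J>J_0)\ge1/2$. If $J>J_0$, then either $D_k$ occurs or the cost exceeds $C$. So the cost on $I_k$ exceeds $C$ with probability at least $0.37$. ∎

**Part (a).** Put $\epsilon=T^{-1/2}$, $n=\lfloor\eta\sqrt T/4\rfloor\ge1$ and $K=2n$. Let $u_i=\tau+i\epsilon$. Use any odd link with $1/L\le\sigma'\le L$ and $|\sigma|\le1/4$ on $[-\frac12,\frac12]$. The linear link $\sigma(z)=z/2$ and the standard BTL and Thurstone links all qualify.

In $I_k$ the positive arms are $2k,\dots,K$. Set $|x_i|=\epsilon$ on $G_k=\{2k-1,2k\}$, and $|x_i|=\epsilon/\sqrt n$ elsewhere. The mismatch is at most $K\epsilon+\epsilon\sqrt\lambda\le\eta$.

Let $I_0$ have the same matrix and all means equal to $\tau$. Flipping arm $2k$ in $I_k$ gives an instance with a different answer. Lemma 10 applies with $\omega=2\epsilon$ and gives expected cost $\Omega(nT)=\Omega(\eta T^{3/2})$ on some $I_k$.

To bound $\mathrm{OPT}(I_k)$, we replace Sieve by a search that uses the known values $p_{2k}$ and $p_{2k-1}$. For each such value $p^*$, start with all arms and measure the survivors at scales $\epsilon'=1,\frac12,\dots$. Discard those with $|\hat p_i-p^*|>\epsilon'$, until at most one remains. Return the survivor, or an arbitrary arm if there is none.

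If the measurements are accurate, the target is never discarded. By (1), an arm $j$ positions from the target is discarded once $2\epsilon'<j\epsilon/L$. So on any relabeling, the search returns $(a,b)=(2k,2k-1)$ at cost
$$O\Big(\ell\sum_{j\ge1}(j\epsilon)^{-2}\Big)=O(\ell T).$$
This pair is good for $\gamma=\epsilon/(4L)$, $\theta^+=p_{2k}+2\gamma$ and $\theta^-=p_{2k-1}-2\gamma$. Both anchors have $h_i=\epsilon$, and an arm $j$ positions beyond its anchor has $h_i\ge j\epsilon/(2L)$. Hence $V(\theta)=O(T)$. Lemmas 5 and 6 give $\mathrm{OPT}(I_k)=\tilde O(T)$.

**Part (b).** Put $n=\lfloor T/\lambda\rfloor$, $\epsilon=1/(32\sqrt T)$ and $\zeta=\epsilon/(2\sqrt n)$. There are $2n+1$ arms:

- arm $0$, with mean $\tau+\zeta$;
- *candidates* $1,\dots,n$, with mean $\tau+1$;
- $n$ negative arms, with mean $\tau-1$.

For candidates $i,j$ and a negative arm $l$, define a base matrix by
$$M_{ij}=\frac12+\frac{\operatorname{sgn}(i-j)}{16},\qquad M_{il}=\frac58-\frac{2i-n-1}{16n},\qquad M_{0l}=\frac58.$$
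All other pairs are fair. Since $\sum_{j=1}^n\operatorname{sgn}(i-j)=2i-n-1$, every positive arm has score $9/16$. Every negative arm has score below $7/16$. Call this instance $I_0$.

Obtain $I_k$ by shifting with $v_k=-\epsilon$ and all other coordinates zero. This is an instance, and its entries lie in $[1/4,3/4]$. An instance with a different answer is obtained from $I_0$ by flipping arm $0$ and shifting with $v_0=-\zeta$. Lemma 10 applies with $G_k=\{k\}$ and $\omega=\epsilon$. It gives expected cost $\Omega(nT)=\Omega(T^2/\lambda)$ on some $I_k$.

A search tailored to $I_k$ first identifies the candidates with $O(\ell)$ pulls of each arm. Among the candidates, the higher index wins a duel with probability at least $\frac12+\frac1{32}$. The search merge-sorts them with $O(\ell)$ duels per comparison. It returns the $k$-th as $a$, and any arm as $b$. When its tests succeed, it costs $O(\ell(n\lambda+n\log n))=\ell\cdot\tilde O(T)$.

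The pair is good for $\gamma=\epsilon/4$, $\theta^+=p_k+\epsilon/2$ and $\theta^-=-\infty$. Here $h_0\ge\epsilon/2$, and $h_i\ge\lambda^{-1/2}$ for all other arms. So $V(\theta)=O(T)$, and Lemmas 5 and 6 give $\mathrm{OPT}(I_k)=\tilde O(T)$. ∎

### A.4 Proof for Example 2

With $\theta^+=p_1$, we have $h_0=\Theta(n^{-1/2})$ and $h_i=1$ for $i\ge1$. So the summed arm-wise bound is $O(n)$.

Now take $\theta$ from Theorem 3. If $\theta^+\ge p_0$, then $h_0=1/n$, and part (a) gives $\mathrm{OPT}=\Omega(n^2)$. Otherwise $\mathcal C^+=\{1\}$ and $g_1=O(n^{-1/2})$. Arms $1,\dots,n$ all lie within $O(n^{-1/2})$ of arm $1$, so $F_1=\Omega(n^2)$. Part (c) then gives $\mathrm{OPT}=\Omega(n^2/\log n)$. ∎
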